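# Critical Counting Rate of the Nonnegative LASSO with a Gamma Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract**—The nonnegative LASSO over shifted gamma shapes is used in nuclear spectroscopy to count piled-up pulses. We ask up to which activity it counts correctly when time is continuous and every pulse is an untruncated atom of the dictionary. We let the record length and then the activity tend to infinity, with a fixed detection threshold. The noise level is at most the sparsity parameter $r$, itself at most a fixed negative power of the activity. Suppose that the atom with the sharpest onset has the lowest penalty per unit area, as in the usual normalized dictionary. We prove that above an explicit multiple of $\log\log(1/r)$, only the pulses of that one shape are counted. For two shapes whose onset exponents differ by less than two, the sharper one decaying more slowly, this critical activity is exact. Its constant is given by the first zero of a Kummer function. For any finite dictionary with distinct onset exponents, suitable activity-dependent weights allow all shapes to be counted with $r$ only polynomially small.

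**Index Terms**—Sparse signal representation, LASSO, super-resolution, Poisson process, pileup, activity estimation.

## I. INTRODUCTION

Photons reach a spectrometer at the points of a Poisson process, and each produces an electrical pulse. At high activity the pulses overlap and cannot be counted directly. Trigano, Sepulcre and Ritov [1], following [2], address this by a nonnegative LASSO (NNLASSO) over the translates of several gamma shapes. They read the arrival times from the large blocks of coefficients. They attribute the errors seen at the highest rates to the sampling of the signal.

This suggests a question. Suppose that sampling is removed and that the dictionary contains the true shapes. How small must the noise and the sparsity parameter be for the method to follow a given activity?

The literature would suggest a polynomial answer. Positive spikes convolved with one suitable kernel can be recovered without separation [3], with noise amplification polynomial in the inverse spacing for clusters of bounded size [4], [5]. See also [6] for nonnegative least squares. For several kernels or parametrized shapes, the guarantees of [7]–[10] involve separation conditions, which a dense Poisson train violates. The bounds of [1], [2] are sufficient conditions involving correlations between blocks, and do not locate a breakdown point.

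For the dictionary of [1], we find that the answer is at least doubly exponential. The NNLASSO rewrites a dense train of smoother pulses as a diffuse combination of the sharpest atom, which that dictionary makes the cheapest. The rewriting is obstructed by rare silent intervals, and one such interval constrains a long stretch of the preceding signal. For two shapes, under the conditions stated in the abstract, this mechanism gives the exact critical activity. We know of no earlier result of this kind.

Section II describes the model. Section III gives the failure regime, the exact threshold, and weights that restore a polynomial requirement. Section IV applies the results to the dictionary of [1] and discusses their limits. Proofs are in the Appendix. They borrow the idea of a dual certificate from [11] and a queueing recursion from [12].

## II. OVERVIEW OF THE PROBLEM

### A. Model Description

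Fix $p\ge2$ shapes of unit area,
$$g_s(t)=\frac{b_s^{a_s}}{\Gamma(a_s)}\,t^{a_s-1}e^{-b_st}\,\mathbf 1(t>0),\qquad 1\le a_1<\dots<a_p,\quad b_s>0.$$
Thus $g_1$ has the sharpest onset. The parameters of [1] are $\theta_1=a_s-1$ and $\theta_2=b_s$. On $[0,T]$ we observe
$$y(t)=\sum_nE_n\,g_{s_n}(t-T_n)+\varepsilon(t).\tag{1}$$

The $T_n$ form a Poisson process of intensity $\lambda u(t/T)$, where $u$ is a fixed positive continuous function on $[0,1]$. The marks $(s_n,E_n)$ are iid and independent of the arrival times. They satisfy $\mathbb P(s_n=s)=\pi_s>0$ and $0<e_{\min}\le E_n\le e_{\max}$. The noise is arbitrary subject to $\mathbb E\|\varepsilon\|_2^2\le\sigma^2T$.

For a tuple $\nu=(\nu_1,\dots,\nu_p)$ of finite nonnegative measures on $[0,T]$, let $|\nu_s|$ be the mass of $\nu_s$, and put
$$\Phi\nu=\sum_sg_s*\nu_s,\qquad|\nu|=\sum_s|\nu_s|,\qquad\omega(\nu)=\sum_s\omega_s|\nu_s|,$$
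with weights $\omega_s>0$. When a tuple is evaluated on a set or convolved with a function, it stands for the sum of its components. The true tuple is $\mu_s=\sum_{n:s_n=s}E_n\delta_{T_n}$.

The NNLASSO criterion, in its usual form on measures [11], is
$$J(\nu)=\tfrac12\|y-\Phi\nu\|_{L^2[0,T]}^2+r\,\omega(\nu).\tag{2}$$
Our results hold for every measurable $\hat\mu$ with $J(\hat\mu)\le\inf J+r^2T$. Normalizing the atoms in $L^2$, as in [1], amounts to taking $\omega_s=\|g_s\|_2$.

Cut time into blocks $B_j=[j\Delta,(j+1)\Delta)$ with $\Delta=\lambda^{-2}$, and fix $\alpha\in(0,e_{\min})$. A block is *detected* if $\hat\mu(B_j)>\alpha$.

### B. Additional Notations and Assumptions

We first let $T\to\infty$ and then $\lambda\to\infty$. The parameters $r,\sigma$ depend on $\lambda$ only, and we always assume
$$\sigma\le r\le\lambda^{-6a_p}.\tag{3}$$
Noiseless data are included. The weights are fixed, except in Proposition 3(b).

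A quantity is $o(\lambda T)$ if its absolute value divided by $\lambda T$ has an upper limit in $T$ that tends to zero with $1/\lambda$. It is $O_\lambda(1)$ if it is bounded in $T$ for each $\lambda$. Positive constants $c,C$ depend on neither $\lambda$ nor $T$. For $I\subset[0,1]$ we write $TI=\{Tx:x\in I\}$.

Let $\mathcal S$ be a set of shapes and $I$ a closed interval. A block is *wrong* if it is detected but contains no arrival with shape in $\mathcal S$, or contains such an arrival but is not detected. We say that the NNLASSO **counts $\mathcal S$ on $I$** if the expected number of wrong blocks in $TI$ is $o(\lambda T)$.

Since $\lambda\Delta\to0$, the number of detections in $TI$ is then
$$\Big(\sum_{s\in\mathcal S}\pi_s\Big)\,\lambda T\int_Iu(x)\,dx,$$
up to an error of mean absolute value $o(\lambda T)$. Merging detections a bounded number of blocks apart, as in [1], does not change this.

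In Propositions 1 and 2 we assume that the following limit exists:
$$\zeta=\lim_{\lambda\to\infty}\frac{\log\log(1/r)}{\lambda}\in[0,\infty].$$
For instance, $\zeta=0$ when $r$ is polynomially or exponentially small in $\lambda$.

## III. COUNTING PERFORMANCE OF THE NNLASSO

### A. Replacing a Shape by a Sharper One

Let $M$ be Kummer's confluent hypergeometric function [13], and put $\gamma=\frac13\min_sb_s$.

**Lemma 1:** For $s<k$ and $d=a_k-a_s$, define on $t>0$
$$h_{s,k}(t)=\frac{b_k^{a_k}}{b_s^{a_s}}\,e^{-b_kt}\,\frac{t^{d-1}}{\Gamma(d)}\,M\big(-a_s,d,(b_k-b_s)t\big).$$
Then $g_k=g_s*h_{s,k}$ and $\int h_{s,k}=1$. On $[1,\infty)$ we have $|h_{s,k}|+|h_{s,k}'|\le Ce^{-2\gamma t}$. The function $h_{s,k}$ is positive near $0$, and has a zero in $(0,\infty)$ if and only if $b_s<b_k$.

*Proof:* See Appendix B.

Write $h_s=h_{1,s}$, let $L_s\in(0,\infty]$ be its first positive zero, and set
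$$\Lambda=\sum_{s\ge2}\pi_sL_s.$$
A pulse of shape $s$ can be imitated by a nonnegative combination of translates of $g_1$ for a time $L_s$. After that, later pulses must compensate for the negative part of $h_s$.

### B. Results on the Critical Activity

**Proposition 1:** Assume that $\omega_1<\omega_s$ for all $s\ge2$, and that $\zeta<\Lambda\min u$. Then
$$\mathbb E\sum_{s\ge2}|\hat\mu_s|=o(\lambda T),$$
and the NNLASSO counts $\{1\}$ on $[0,1]$.

*Proof:* See Appendix C.

The estimated activity is therefore $\pi_1$ times the true one, although every pulse is in the dictionary. For constant $u=1$ and finite $\Lambda$, this persists as long as $r\ge\exp(-e^{\zeta'\lambda})$ for some $\zeta'<\Lambda$.

The next result shows that the constant $\Lambda$ cannot be improved in general, and that the transition is local in time.

**Proposition 2:** Assume that $p=2$, $\omega_1<\omega_2$, $b_1<b_2$ and $a_2-a_1<2$. Put
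$$u_c=\frac{\zeta}{\pi_2L_2},$$
and assume that $\{u=u_c\}$ has Lebesgue measure zero. Then the NNLASSO counts

1. $\{1,2\}$ on every closed interval on which $u<u_c$;
2. $\{1\}$ on every closed interval on which $u>u_c$.

*Proof:* See Appendix D.

For $0<\zeta<\infty$, the critical activity is thus
$$\lambda_c\sim\frac{\log\log(1/r)}{\pi_2L_2}.\tag{4}$$
Where the true activity rises through $\lambda_c$, the estimate falls to the fraction $\pi_1$ of its correct value.

The proof explains (4). At activity $\lambda$, intervals of length $L_2$ without a pulse of shape 2 occur roughly $e^{\lambda\pi_2L_2}$ time units apart. Each forbids the replacement over a preceding stretch of length of order $\log(1/r)$. Recovery holds when these stretches cover most of the record.

### C. Choice of the Weights

The doubly exponential requirement comes from the penalty. The data contain enough information at polynomial precision.

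**Proposition 3:** In each of the following cases, there is an exponent $N$, depending only on the dictionary, such that the NNLASSO counts all shapes on $[0,1]$ whenever $\sigma\le r\le\lambda^{-N}$.

(a) $p=2$, and the weights are fixed with $\omega_1>\omega_2$.

(b) $p$ is arbitrary and $\omega_s=\lambda^{-N_s}$, for explicit exponents $0=N_1<\dots<N_p$ depending only on the dictionary.

*Proof:* See Appendix E, which also gives the exponents.

For two shapes as in Proposition 2, reversing the order of the weights changes the required precision from doubly exponential to polynomial.

## IV. APPLICATIONS

### A. The Normalized Gamma Dictionary

The simulations of [1] use twenty shapes with $\theta_1=\theta_2=\theta$ between $0.4$ and $1.2$, that is, $a=\theta+1$ and $b=\theta$. The duplication formula gives
$$\|g\|_2^2=\frac{b\,\Gamma(a-\frac12)}{2\sqrt\pi\,\Gamma(a)}=\frac{\Gamma(\theta+\frac12)}{2\sqrt\pi\,\Gamma(\theta)}.$$
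This increases with $\theta$, because $\log\Gamma$ is strictly convex. Hence $L^2$ normalization makes the sharpest atom the cheapest, and Proposition 1 applies. If the twenty shapes are equally likely, one pulse in twenty is counted in that regime.

The dictionary reduced to $\theta=0.4$ and $\theta=1.2$ meets the conditions on shapes and weights in Proposition 2. Here $L_2$ is the first zero of $t\mapsto M(-1.4,\,0.8,\,0.8t)$, about $0.77$. For equally likely shapes, (4) gives $\lambda_c\approx2.6\log\log(1/r)$.

### B. Discussion

The results are asymptotic and concern continuous time and untruncated pulses. They do not contradict the experiments of [1], which use coarse blocks and moderate rates. A truncated atom ends with a jump that carries additional information, so our statements do not transfer to a fixed truncation length.

Detection thresholds that shrink with $\Delta$ are not covered. The loss of mass in Proposition 1, however, does not depend on the thresholding rule.

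We do not know whether $\Lambda$ is the exact constant when $p\ge3$ or $a_2-a_1\ge2$. The exponents in Proposition 3(b) grow exponentially with $p$ and are not meant for practical use.

## V. CONCLUSION

In the continuous-time model, the NNLASSO with the sharpest atom cheapest loses every other shape above an activity of order $\log\log(1/r)$. We determined the exact constant for a class of two-shape dictionaries that contains every pair of shapes from the simulations of [1]. Penalizing sharper onsets suitably more heavily restores counting at polynomial precision.

## APPENDIX

### A. Additional Technical Lemmas

Signals vanish at negative times, and $f_\pm$ denotes the positive and negative parts of $f$. Let $G_s(z)=(1+z/b_s)^{-a_s}$ be the Laplace transform of $g_s$.

Fix $q\in(1,2]$ with $q(1-a_k+a_s)<1$ for all $s<k$. Then every $h_{s,k}$ lies in $L^q$. Put $\kappa=1-1/q\le1/2$. For random functions and $q'\ge1$, define the seminorm
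$$\langle f\rangle_{q'}=\limsup_{T\to\infty}\Big(\frac1T\,\mathbb E\int_0^{T-3}|f|^{q'}\Big)^{1/q'}.$$
Let $\varphi$ be a smooth probability density supported in $[0,1]$, and $\varphi_\eta=\eta^{-1}\varphi(\cdot/\eta)$ for $\eta\le1$.

**Lemma 2:** Let $m=1/G_s$ and $d=a_s$, or let $m=G_k/G_s$ with $k<s$ and $d=a_s-a_k$. If $F$ is smooth and compactly supported in $[0,\infty)$, then $m\hat F$ is the Laplace transform of a smooth causal function of size $O(e^{-2\gamma t})$. For $F=\varphi_\eta$, this function has $L^1$ norm at most $C\eta^{-d-1/2}$. Convolution with it has $L^2$ operator norm at most $C\eta^{-d}$.

*Proof:* On $\operatorname{Re}z\ge-2\gamma$, the function $m$ is analytic and $|m(z)|\le C(1+|z|)^d$, while $\hat F$ decays faster than any power. Laplace inversion gives the first claim. The operator norm is the supremum of $|m(z)\hat\varphi(\eta z)|$ on the imaginary axis. The $L^1$ bound follows from Plancherel's identity on $\operatorname{Re}z=-2\gamma$ and the Cauchy–Schwarz inequality. ∎

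**Lemma 3:** Let $e=\Phi\hat\mu-\Phi\mu$ on $[0,T]$. If the weights are bounded above, then
$$\mathbb E\|e\|_2^2\le Cr\lambda T,\qquad\mathbb E\,\omega(\hat\mu)\le\mathbb E\,\omega(\mu)+2rT,\tag{5}$$
$$\mathbb E|\hat\mu|\ge\mathbb E|\mu|-C\sqrt{r\lambda}\,T-C\lambda.\tag{6}$$
Moreover, $\langle h_{s,k}*\hat\mu_k\rangle_q+\langle h_{s,k}*\mu_k\rangle_q\le C\lambda$.

*Proof:* The inequalities $J(\hat\mu)\le J(\mu)+r^2T$ and $\sigma\le r$ give (5). For (6), use
$$|\hat\mu|\ge\int_0^T\Phi\hat\mu=\int_0^T\Phi\mu+\int_0^Te,\qquad\mathbb E\int_0^T\Phi\mu\ge\mathbb E|\mu|-C\lambda.$$

All shapes are bounded below on $[1,3]$. Hence $\hat\mu([i,i+1))^2\le C\int_{i+2}^{i+3}(\Phi\hat\mu)^2$ for $i+3\le T$. Since $\Phi\hat\mu=\Phi\mu+e$, these squares have total expectation at most $C\lambda^2T$. Minkowski's inequality gives
$$\|h_{s,k}*\hat\mu_k\|_{L^q[i,i+1]}\le C\sum_{j\le i}e^{-\gamma(i-j)}\hat\mu([j,j+1)).$$
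Young's and Jensen's inequalities give the last claim for $\hat\mu$. The same argument applies to $\mu$. ∎

For scales $\eta_1\le\dots\le\eta_p\le1/p$, define
$$\psi_s=\varphi_{\eta_1}*\dots*\varphi_{\eta_s},\qquad f_s=\psi_s*(\hat\mu_s-\mu_s),\qquad x_s=\langle f_s\rangle_1,\qquad x_s^-=\langle(f_s)_-\rangle_1.$$

**Lemma 4:** On $[0,T]$ we have $f_s=f_s^{\rm d}+f_s^{\rm e}$, where $f_p^{\rm d}=0$ and
$$\langle f_s^{\rm d}\rangle_q\le C\lambda,\qquad\langle f_s^{\rm e}\rangle_1\le C\eta_s^{-a_p}\Big(\sqrt{r\lambda}+\sum_{k<s}x_k\Big).\tag{7}$$
For every random set $U$,
$$\langle f_s\mathbf 1_U\rangle_1\le C\lambda\langle\mathbf 1_U\rangle_1^\kappa+\langle f_s^{\rm e}\rangle_1.\tag{8}$$
In particular,
$$x_s^-\le C\lambda(\lambda\eta_s)^\kappa+\langle f_s^{\rm e}\rangle_1.\tag{9}$$

*Proof:* Convolve $e=\sum_kg_k*(\hat\mu_k-\mu_k)$ with the causal kernel of transform $\hat\psi_s/G_s$. The term $k=s$ is $f_s$. The terms $k>s$ give
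$$f_s^{\rm d}=\sum_{k>s}\psi_s*h_{s,k}*(\mu_k-\hat\mu_k),$$
which is bounded by Lemma 3.

A term $k<s$ is $f_k$ convolved with the kernel of transform $(G_k/G_s)\hat\varphi_{\eta_{k+1}}\cdots\hat\varphi_{\eta_s}$. By Lemma 2, this kernel has $L^1$ norm at most $C\eta_s^{-a_p}$. The term coming from $e$ is bounded by Lemma 2 and (5). This proves (7), and Hölder's inequality gives (8).

Finally, $f_s\ge0$ outside $U=\bigcup_{n:s_n=s}[T_n,T_n+p\eta_s]$, and $\langle\mathbf 1_U\rangle_1\le C\lambda\eta_s$. This gives (9). ∎

Below, $I^+$ denotes a closed interval that is a neighborhood of $I$ relative to $[0,1]$.

**Lemma 5:** (i) Let $\psi$ be a probability density supported in $[0,\eta]$ with $\eta\le C\lambda^{-3}$, and let $\mu_{\mathcal S}=\sum_{s\in\mathcal S}\mu_s$. Suppose that
$$\psi*(\hat\mu-\mu_{\mathcal S})=f^{\rm d}+f^{\rm e},\qquad\langle f^{\rm d}\rangle_q\le C\lambda,\qquad\langle f^{\rm e}\mathbf 1_{TI}\rangle_1=o(\lambda).$$
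Then the NNLASSO counts $\mathcal S$ on $I$.

(ii) If $\mathbb E\sum_{s\ge2}\hat\mu_s(TI^+)=o(\lambda T)$, it counts $\{1\}$ on $I$.

*Proof:* For $B=[t,t+\Delta)$ and any nonnegative measure $\nu$,
$$\int_{t+\eta}^{t+\Delta}\psi*\nu\le\nu(B)\le\int_t^{t+\Delta+\eta}\psi*\nu.$$
For $\nu=\mu_{\mathcal S}$, both are equalities unless an arrival lies within $\eta$ of an endpoint of $B$. The expected number of such blocks is $O(T)$. Discard them, together with the $O_\lambda(1)$ blocks at the ends of $TI\cap[0,T-3]$.

Every remaining wrong block satisfies
$$\int_t^{t+\Delta+\eta}\big(|f^{\rm d}|+|f^{\rm e}|\big)\ge\min(\alpha,e_{\min}-\alpha).$$
These intervals overlap at most twice. By Hölder's inequality, the expected number of such blocks is at most $C\Delta^{q-1}\lambda^qT+o(\lambda T)=o(\lambda T)$. This proves (i).

For (ii), take $\eta_1=\lambda^{-3}$ and write
$$\psi_1*(\hat\mu-\mu_1)=f_1^{\rm d}+\Big(f_1^{\rm e}+\psi_1*\sum_{s\ge2}\hat\mu_s\Big).$$
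By (3) and (7), $\langle f_1^{\rm e}\rangle_1\le C\sqrt\lambda$, so (i) applies. ∎

### B. Proof of Lemma 1

Expanding $G_k/G_s$ in inverse powers of $z+b_k$ and inverting term by term gives $h_{s,k}$. This proves the convolution identity.

For $d>0$, both $M(-a_s,d,x)$ and its derivative are bounded by $C(1+|x|)^Ce^{\max(x,0)}$ [13, §13.7]. The decay estimate follows. Evaluating the transform at $z=0$ gives $\int h_{s,k}=1$.

If $b_k\le b_s$, positivity follows from Kummer's transformation $M(-a_s,d,x)=e^xM(d+a_s,d,-x)$. If $b_s<b_k$, the transform converges for $z>-b_s$ and tends to $0$ as $z\downarrow-b_s$. This is impossible for a positive function. ∎

### C. Proof of Proposition 1

We prove a local statement, which is also needed for Proposition 2.

**Lemma 6:** Assume that $\omega_1<\omega_s$ for all $s\ge2$, and let $H=\{x:\Lambda u(x)>\zeta\}$. Then
$$\sum_{s\ge2}(\omega_s-\omega_1)\,\mathbb E|\hat\mu_s|\le\sum_{s\ge2}(\omega_s-\omega_1)\,\mathbb E\mu_s([0,T]\setminus TH)+o(\lambda T).$$

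Under the assumptions of Proposition 1 we have $H=[0,1]$. The proposition then follows from Lemma 6 and Lemma 5(ii).

*Proof of Lemma 6:* Fix $\theta\in(0,1)$ and a closed interval $I\subset H$. Choose finite $L_s'<L_s$ and $0<\ell\le\theta$ such that $2\ell<\min_sL_s'$ and
$$\zeta':=\min_Iu\cdot\sum_{s\ge2}\pi_s(L_s'-2\ell)>\zeta.$$
Move the time origin to the left end of $TI$. Fill $TI$, up to a remainder shorter than $\ell$, with cells $C_i=[i\ell,(i+1)\ell)$, $0\le i\le m$.

In steps 1–4 we use only the pulses of shapes $s\ge2$ arriving in these cells. Constants may depend on the choices above. The *output* of weights $(w_n)$ is
$$\Psi=\sum_nw_nh_{s_n}(\cdot-T_n).$$
We construct $0\le w_n\le E_n$, with $w_n$ close to $E_n$ on average, such that $\Psi\ge-r$ on all cells. The weights are built from two kinds of pieces, called waves and patches.

**1) Waves.** Let $V(t)=e^{-\gamma t}\mathbf 1(t\ge0)$ and $W=g_1*V$. Then $W\ge0$ and $W(0)=0$. Since $W'=g_1-\gamma W$, we also have $|W|+|W'|\le Ce^{-\gamma t}$.

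Wave $j$ gives pulse $n$ the weight $E_nW(T_n-j\ell)$. Its output vanishes before $C_j$ and is nonnegative on $C_j$, because $\ell<L_s$. We bound it on later cells.

We have $h_s*W=g_s*V\ge ce^{-\gamma t}$ for $t\ge\ell$. Multiply $h_s$ by a smooth cutoff with values in $[0,1]$, which vanishes near $0$ and equals one outside a small neighborhood of $0$. If that neighborhood is small enough, the resulting $\bar h_s$ satisfies
$$\bar h_s\le h_s,\qquad|\bar h_s|+|\bar h_s'|\le Ce^{-2\gamma t},\qquad\bar h_s*W\ge\tfrac c2e^{-\gamma t}\quad(t\ge\ell).$$

Let $\lambda_i\ge c\lambda$ be the intensity at time $i\ell$, and let $\bar e_s=\mathbb E[E_n\mathbf 1(s_n=s)]$. Put
$$\tilde\mu_{s,i}(v)=\mu_s([0,v])-\mu_s([0,i\ell])-\lambda_i\bar e_s(v-i\ell),$$
$$D_i=\sum_{s\ge2}\int_0^{(i+1)\ell}e^{-\gamma|v-i\ell|}\,|\tilde\mu_{s,i}(v)|\,dv.$$
The variance of $\tilde\mu_{s,i}(v)$ is at most $C\lambda|v-i\ell|$. Its mean is at most $C\lambda|v-i\ell|$ times the modulus of continuity of $u$ at $|v-i\ell|/T$. Minkowski's inequality therefore gives $\sup_i\mathbb ED_i^2\le C\lambda$ for large $T$.

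For $t\in C_i$ with $i>j$, the function $F(v)=\bar h_s(t-v)W(v-j\ell)$ is Lipschitz and supported in $[j\ell,t]$. It satisfies $|F'(v)|\le Ce^{-\gamma(t-j\ell)}e^{-\gamma(t-v)}$. Integration by parts gives
$$\int F\,d\mu_s=\lambda_i\bar e_s\,(\bar h_s*W)(t-j\ell)-\int F'\,\tilde\mu_{s,i}.$$
Hence the output of wave $j$ on $C_i$ is at least
$$(c_1\lambda-C_1D_i)\,e^{-\gamma\ell(i-j)}.\tag{10}$$

**2) Patches.** Call $C_i$ *covered* if some pulse satisfies
$$(i+1)\ell-L_{s_n}'\le T_n\le(i-1)\ell.$$
Except for boundedly many initial cells, a cell is uncovered with probability at most $e^{-\lambda\zeta'}$.

For a covered cell, patch $i$ gives weight one to the first such pulse. Its output is nonnegative before $C_i$ and at least $c_0>0$ on $C_i$. After enlarging $C_1$, it is at least $-C_1e^{-\gamma\ell(k-i)}$ on $C_k$ for $k>i$. A pulse belongs to at most $\max_sL_s'/\ell$ patches.

Define the deficit $Z_i=(C_1D_i+C_1-c_1\lambda)_+$. For large $\lambda$ we have $Z_i\le CD_i\mathbf 1(D_i>c\lambda)$, and therefore
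$$\mathbb E\sqrt{Z_i}\le C\lambda^{-3/2}\,\mathbb ED_i^2\le C\lambda^{-1/2}.\tag{11}$$

**3) Amplitudes.** Fix $K\ge\max(1,1/c_0)$ so large that $\max_sL_s'/(\ell Kc_0)\le\theta e_{\min}$. Put
$$Y_i=\log(1+KZ_i)+\mathbf 1(C_i\text{ uncovered})\log(1/r).$$
Run Lindley's recursion [12] backwards:
$$X_m=0,\qquad X_{i-1}=(X_i+Y_i-\gamma\ell)_+.$$
Define
$$S_i=(1-\theta)e^{-X_i},\qquad S_0^-=0,\qquad S_i^-=e^{-\gamma\ell}S_{i-1},\qquad A_i=S_i-S_i^-.$$
The recursion gives $S_i^-\le e^{-Y_i}S_i$. Consequently,
$$A_i\ge KZ_iS_i^-,\qquad\sum_{j<i}A_je^{-\gamma\ell(i-j)}=S_i^-.$$

Superpose the waves with amplitudes $A_i$ and the patches with amplitudes $P_i=Z_iS_i^-/c_0$. Note that $P_i\le A_i/(Kc_0)\le A_i\le1$.

The waves give pulse $n$ the total weight $E_n(g_1*S)(T_n)$, where $S=\sum_jA_jV(\cdot-j\ell)$. On $C_i$ we have $S(t)=S_ie^{-\gamma(t-i\ell)}\le1-\theta$. The patches add at most $\theta e_{\min}$. Thus $0\le w_n\le E_n$.

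On $C_i$, by (10) and $P_j\le A_j$, the waves and patches with $j<i$ contribute at least $-Z_iS_i^-$. All the others contribute nonnegatively. If $C_i$ is covered, its own patch contributes at least $Z_iS_i^-$, so $\Psi\ge0$. Otherwise,
$$\Psi\ge-Z_ie^{-Y_i}\ge-r.$$
After the last cell, $\Psi_-(t)\le C\sum_nE_ne^{-\gamma(t-T_n)}$. The $L^1$ norm and squared $L^2$ norm of this tail have expectation $O_\lambda(1)$.

**4) Mass left unconverted.** Summing $X_{i-1}-X_i\le Y_i-\gamma\ell\,\mathbf 1(X_{i-1}>0)$ gives
$$\#\{i:X_i>0\}\le\frac1{\gamma\ell}\sum_iY_i.$$
By (11) and $\log(1+x)\le\sqrt x$, all but boundedly many cells satisfy
$$\mathbb EY_i\le C\lambda^{-1/2}+e^{-\lambda\zeta'}\log(1/r).$$
This tends to zero because $\zeta'>\zeta$. So the expected fraction of cells with $X_i>0$ tends to zero.

Put $\Xi(v)=\sum_nE_ng_1(T_n-v)$, so that $\mathbb E\,\Xi(v)^2\le C\lambda^2$. With $S=0$ at negative times,
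$$\sum_n(E_n-w_n)\le\int_{-\infty}^{(m+1)\ell}(1-S(v))\,\Xi(v)\,dv.$$
Negative times contribute $O_\lambda(1)$ in expectation. On $C_i$ we have $1-S\le(1+\gamma)\theta+\mathbf 1(X_i>0)$. The Cauchy–Schwarz inequality yields
$$\mathbb E\sum_n(E_n-w_n)\le C_2\,\theta\lambda T|I|+o(\lambda T),\tag{12}$$
with $C_2$ independent of $\theta$ and $I$.

**5) Comparison.** Apply this construction on finitely many disjoint closed intervals covering $H$ up to measure $\theta$. Let $\Psi$ be the sum of the outputs, and set $w_n=0$ for unused pulses. Then
$$\mathbb E\|\Psi_-\|_1\le rT+O_\lambda(1),\qquad\mathbb E\|\Psi_-\|_2^2\le2r^2T+O_\lambda(1).$$
Define nonnegative measures on $[0,T]$ by
$$\nu_1=\mu_1+\Psi_+\,dt,\qquad\nu_s=\mu_s-\sum_{n:s_n=s}w_n\delta_{T_n}\quad(s\ge2).$$
Lemma 1 gives $\Phi\nu-\Phi\mu=g_1*\Psi_-$ on $[0,T]$, and $|\nu|\le|\mu|+\|\Psi_-\|_1$. From $J(\hat\mu)\le J(\nu)+r^2T$ we obtain
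$$\mathbb E\,\omega(\hat\mu)\le\mathbb E\,\omega(\nu)+4rT+O_\lambda(1).$$
Write $\omega(\nu)=\omega_1|\nu|+\sum_{s\ge2}(\omega_s-\omega_1)|\nu_s|$, and likewise for $\hat\mu$. Use (6) and (12), then let $\theta\to0$. ∎

### D. Proof of Proposition 2

Write $L=L_2$ and $d=a_2-a_1\in(0,2)$. We first construct a certificate carried by a single silent interval.

**Lemma 7:** For every $L''>L$, there is a smooth $F\ge0$ supported in $[0,L'']$ with the following property. The function $K$ with transform $\hat FG_1/G_2$ is nonnegative, and $K(t)\ge ce^{-b_2t}$ for $t\ge L+2$.

*Proof:* Put $a=a_1$ and $b=b_2-b_1>0$. Let $k_\tau$ be the causal distribution with transform $z^\tau(1-b/z)^{-a}$. On $t>0$ it coincides with
$$k_\tau(t)=\sum_{n\ge0}\frac{(a)_nb^n}{n!}\,\frac{t^{n-\tau-1}}{\Gamma(n-\tau)},$$
and $k_\tau'=k_{\tau+1}$.

We claim that for $1\le\tau<2$, the function $k_\tau$ is positive on $(0,\infty)$ and bounded away from zero on $[1,\infty)$. For $\tau=1$ this is immediate from the series. For $1<\tau<2$,
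$$k_\tau(t)=\frac{t^{-\tau-1}}{\Gamma(-\tau)}\,w(bt),\qquad w(x)=M(a,-\tau,x),\qquad\Gamma(-\tau)>0.$$
All coefficients of $w$ beyond the linear one are positive. Hence $w$ and $k_\tau$ tend to infinity, while $w(0)=1$. If $w$ were not positive, it would have an interior minimum with $w\le0$. At that point Kummer's equation
$$xw''-(\tau+x)w'-aw=0$$
gives $aw=xw''\ge0$. Then $w=w'=0$ there, which forces $w\equiv0$. This contradiction proves the claim.

Let $h(t)=t^{d-1}M(-a,d,bt)/\Gamma(d)$, a positive multiple of $e^{b_2t}h_2(t)$. Then $k_d*h=\delta_0$, so
$$k_d*(h\mathbf 1_{[0,L]})=\delta_0+Q,\qquad Q=-k_d*(h\mathbf 1_{(L,\infty)}).$$
Since $h(L)=0$,
$$Q=-k_{d-2}*\big(h'(L)\delta_L+h''\mathbf 1_{(L,\infty)}\big).$$
As $d<2$, the kernel $k_{d-2}$ is locally integrable. So $Q$ is a locally integrable function supported in $[L,\infty)$. If $d<1$, then $k_{d-2}$ is continuous and vanishes at $0$, so $Q(L+)=0$.

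For $t>L$,
$$Q(t)=\int_0^Lk_d(t-v)\,h(v)\,dv.$$
If $d\ge1$, this is positive by the claim. If $d<1$, its derivative is positive by the claim with $\tau=d+1$, so $Q$ increases from $0$. In both cases $Q\ge0$, and $Q\ge c$ on $[L+1,\infty)$.

Take $F=(h_2\mathbf 1_{[0,L]})*\varphi_\eta$ with $\eta\le\min(1,L''-L)$. Then $K=\varphi_\eta+(e^{-b_2t}Q)*\varphi_\eta$, which has the required properties. ∎

**1) Intervals below the threshold.** Let $u<u_c$ on $I$, and choose $I^+$ with the same property. Choose constants satisfying
$$L<L''<L',\qquad\pi_2L'\max_{I^+}u<\zeta'<\zeta''<\zeta.$$
Put $D=e^{\lambda\zeta''}$, $\eta_1=r^{1/(4a_2)}$ and $\eta_2=\lambda^{-3}$. By (7) and (9),
$$\langle f_1^{\rm e}\rangle_1+x_1^-\le C\lambda^2r^{\kappa/(4a_2)}.\tag{13}$$
Since $\log(1/r)/D\to\infty$, the right side multiplied by $e^{b_2D}$ is smaller than every power of $1/\lambda$.

Call $t_i=iL'\le T-3$ *silent* if $(t_i-L',t_i]$ contains no arrival of shape 2. These events are independent. For intervals inside $TI^+$, each has probability at least $e^{-\lambda\zeta'}$.

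Let $U$ be the set of $t\ge0$ such that some silent $t_i$ satisfies $L+2\le t_i-t\le D$. Apart from end segments of length $O_\lambda(1)$, every $t\in TI^+$ satisfies
$$\mathbb P(t\notin U)\le\exp\big(-(D/L'-C)e^{-\lambda\zeta'}\big).\tag{14}$$
This too is smaller than every power of $1/\lambda$.

Take $F,K$ from Lemma 7, and let $R$ have transform $\hat F/G_2$. Convolving the identity defining $e$ with $R*\varphi_{\eta_1}$ gives
$$K*f_1=F*\varphi_{\eta_1}*(\mu_2-\hat\mu_2)+R*\varphi_{\eta_1}*e.$$
For large $\lambda$, the function $F*\varphi_{\eta_1}$ is supported in $[0,L')$. Hence the first term on the right is nonpositive at every silent point. Sum over those points. Since $R$ decays exponentially,
$$\int_0^{T-3}\mathcal K\,f_1\le C\|e\|_1,\qquad\mathcal K(t)=\sum_{t_i\text{ silent}}K(t_i-t).$$
We have $0\le\mathcal K\le C$ everywhere, and $\mathcal K\ge ce^{-b_2D}$ on $U$. Therefore
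$$\langle f_1\mathbf 1_U\rangle_1\le Ce^{b_2D}\big(x_1^-+\sqrt{r\lambda}\big).$$
On $TI^+\setminus U$, use (8) and (14). Together with (13), this shows that $\langle f_1\mathbf 1_{TI^+}\rangle_1$ is smaller than every power of $1/\lambda$.

By the proof of Lemma 4, $f_2$ is a sum of convolutions of $e$ and $f_1$ with integrable kernels that do not depend on $T$. The part of $f_1$ outside $TI^+$ lies at a distance proportional to $T$ from $TI$, and $x_1<\infty$. It therefore contributes nothing in the limit, and
$$\langle f_2\mathbf 1_{TI}\rangle_1\le C\lambda^{3a_2}\big(\sqrt{r\lambda}+\langle f_1\mathbf 1_{TI^+}\rangle_1\big)=o(1).\tag{15}$$
Since $\psi_2*(\hat\mu-\mu)=\varphi_{\eta_2}*f_1+f_2$, Lemma 5(i) proves the first assertion.

**2) Intervals above the threshold.** Integrating $f_2$ over $TI\cap[0,T-3]$ and using (15) gives
$$\mathbb E\hat\mu_2(TI^+)\ge\mathbb E\mu_2(TI)-o(\lambda T).$$
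Approximate $H'=\{u<u_c\}$ from inside by finitely many such intervals, with disjoint neighborhoods contained in $H'$. This yields
$$\mathbb E\hat\mu_2(TH')\ge\mathbb E\mu_2(TH')-o(\lambda T).$$
The set $H$ of Lemma 6 is $\{u>u_c\}$, and $\{u=u_c\}$ is null. Lemma 6 therefore gives
$$\mathbb E|\hat\mu_2|\le\mathbb E\mu_2(TH')+o(\lambda T).$$
Subtracting, $\mathbb E\hat\mu_2(TH)=o(\lambda T)$. Lemma 5(ii) proves the second assertion. ∎

### E. Proof of Proposition 3

Put $\mathcal M_s=\mathbb E(|\hat\mu_s|-|\mu_s|)$. Since $\psi_s$ is supported in $[0,1]$,
$$\mathcal M_s\ge\mathbb E\int_0^{T-3}f_s-C\lambda.$$
Consequently,
$$x_s\le2x_s^-+\limsup_T\frac{\mathcal M_s}T,\qquad\liminf_T\frac{\mathcal M_s}T\ge-x_s^-.\tag{16}$$
Also, $\langle\psi_p*(\hat\mu-\mu)\rangle_1\le\sum_sx_s$. By Lemma 5(i), it suffices to prove $\sum_sx_s=o(\lambda)$ for some scales with $\eta_p\le\lambda^{-3}$.

**(a)** Take $N=4a_2(3a_2+2)/\kappa$, $\eta_1=r^{1/(4a_2)}$ and $\eta_2=\lambda^{-3}$. By (5),
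$$(\omega_1-\omega_2)\mathcal M_1+\omega_2(\mathcal M_1+\mathcal M_2)\le2rT.$$
With (6), this gives $\limsup_T\mathcal M_1/T\le C\sqrt{r\lambda}$. The bound (13) uses only Lemma 4, so it holds here as well. By (16), $x_1\le C\lambda^{-3a_2}$. Finally, (7) and $f_2^{\rm d}=0$ give $x_2\le C$.

**(b)** Put $\beta=4a_p/\kappa+3$, and define
$$\rho_s=\lambda^{-\beta^{p+1-s}},\qquad\omega_s=\rho_1\cdots\rho_{s-1},\qquad\eta_s=\rho_s^{4/\kappa},\qquad N=2\beta^{p+1}.$$
Then $\rho_{s-1}=\rho_s^\beta$, $\lambda\rho_s\le1$ and $r\le\rho_1^{2\beta}$. For $k<s$ we have $\rho_k\le\rho_{k+1}\cdots\rho_s$, and hence $\omega_k\rho_k^2\le\omega_s\rho_s$. In particular, $r\le\omega_s\rho_s$ for every $s$.

We prove by induction on $s$ that
$$x_s^-\le C\rho_s^2,\qquad x_s\le C\lambda\rho_s.$$
By (7), (9) and the induction hypothesis,
$$x_s^-\le C\lambda^2\rho_s^4+C\rho_s^{3-\beta}\,\lambda\rho_s^\beta\le C\rho_s^2.$$
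Next, (5) reads $\sum_k\omega_k\mathcal M_k\le2rT$. Use (16) for $k<s$. For $k>s$, use $\mathcal M_k\ge-C\lambda T$ and $\omega_k\le\omega_s\rho_s$. This gives
$$\omega_s\limsup_T\frac{\mathcal M_s}T\le2r+C\sum_{k<s}\omega_k\rho_k^2+C\lambda\omega_s\rho_s\le C\lambda\omega_s\rho_s.$$
By (16), $x_s\le C\lambda\rho_s$, which closes the induction. Hence $\sum_sx_s=O(1)$. ∎

## REFERENCES

[1] T. Trigano, Y. Sepulcre and Y. Ritov, "Sparse reconstruction algorithm for nonhomogeneous counting rate estimation," *IEEE Trans. Signal Process.*, vol. 65, 2017, doi:10.1109/TSP.2016.2620104.

[2] Y. Sepulcre, T. Trigano and Y. Ritov, "Sparse regression algorithm for activity estimation in γ spectrometry," *IEEE Trans. Signal Process.*, vol. 61, 2013, arXiv:1202.6011.

[3] G. Schiebinger, E. Robeva and B. Recht, "Superresolution without separation," *Inf. Inference*, vol. 7, 2018.

[4] V. I. Morgenshtern and E. J. Candès, "Super-resolution of positive sources: the discrete setup," *SIAM J. Imaging Sci.*, vol. 9, 2016.

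[5] Q. Denoyelle, V. Duval and G. Peyré, "Support recovery for sparse super-resolution of positive measures," *J. Fourier Anal. Appl.*, vol. 23, 2017.

[6] M. Slawski and M. Hein, "Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization," *Electron. J. Stat.*, vol. 7, 2013.

[7] Y. Li and Y. Chi, "Stable separation and super-resolution of mixture models," arXiv:1506.07347.

[8] S. Chrétien and H. Tyagi, "Multi-kernel unmixing and super-resolution using the modified matrix pencil method," arXiv:1807.02862.

[9] C. Butucea, J.-F. Delmas, A. Dutfoy and C. Hardy, "Simultaneous off-the-grid learning of mixtures issued from a continuous dictionary," arXiv:2210.16311.

[10] S. Michelena, M. Ferreira Da Costa and J. Picheral, "Local geometry of least squares for unmixing signals with parameter-dependent dictionaries," arXiv:2605.00585, 2026.

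[11] Y. de Castro and F. Gamboa, "Exact reconstruction using Beurling minimal extrapolation," *J. Math. Anal. Appl.*, vol. 395, 2012; K. Bredies and H. K. Pikkarainen, "Inverse problems in spaces of measures," *ESAIM Control Optim. Calc. Var.*, vol. 19, 2013.

[12] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, vol. 48, 1952.

[13] F. W. J. Olver *et al.*, Eds., *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010, ch. 13.
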